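\documentclass[10pt,oneside]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\proj}{{\bf proj}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\dual}[1]{\left\langle {#1} \right\rangle}
\newcommand{\nm}[1]{\left\lVert {#1} \right\rVert}

\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\Large\bf A short convergence proof for the accelerated multiobjective gradient flow with implicit Hessian-driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Jiang and Luo [arXiv:2611.17813, 2026]: the trajectories of their Hessian-driven accelerated multiobjective gradient flow converge weakly to a weak Pareto point, and strongly if the objectives are strongly convex. The main ingredient is a reweighted energy, whose decay follows by completing one square. It replaces both energy estimates of the original proof. Together with the usual Lyapunov function, it gives convergence with no further differential inequality. The same two functions yield global existence in finite dimensions and the known rates for the merit function and the KKT residual, with unchanged constants. Our conditions on the time scaling are weaker, and in the strongly convex case we also bound the distance to the limit. An appendix, not needed for the original theorem, removes its upper bound on the time scaling altogether.
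\end{abstract}

\section{Introduction}
Throughout, $\mathcal H$ is a real Hilbert space of arbitrary dimension. We are concerned with the problem
\begin{equation}\label{eq:mop}\tag{MOP}
\min_{x\in\mathcal H}F(x)=(f_1(x),\ldots,f_m(x))^\top,
\end{equation}
whose components are smooth and convex, with a common convexity parameter $\mu\geq0$ and bounded common lower level sets (Assumptions~\ref{as:f} and~\ref{as:L} below). Write $C(x)$ for the convex hull of $\nabla f_1(x),\ldots,\nabla f_m(x)$. For \eqref{eq:mop}, Jiang and Luo \cite{JL} introduced the flow
\begin{equation}\label{eq:hamg}\tag{HAMG}
\left\{
\begin{aligned}
X'&=\sigma\eta\,(V-X-\sigma P),\\
V'&=-\mu\sigma(V-X)-\sigma P,
\end{aligned}
\right.
\qquad P:=\proj_{C(X)}\Big(\frac{V-X}{\sigma}\Big),
\end{equation}
started at $(X_0,V_0)\in\mathcal H\times\mathcal H$. Here $\sigma$ is a positive $C^1$ function of $t\geq0$, and
\begin{equation}\label{eq:eta}
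\eta'=\sigma\eta(\mu-\eta),\qquad\eta(0)=\eta_0>0.
\end{equation}
They work under the conditions
\begin{equation}\label{eq:JL1}
\int_0^\infty\sigma\dd t=\infty,\qquad
\sigma'+\sigma+2\mu\sigma^2\geq\frac{2+\mu\sigma}{\eta},\qquad
\sigma\eta\equiv1\ \text{ or }\ \sigma\eta>1\text{ everywhere},
\end{equation}
and prove global existence in finite dimensions and fast decay rates \cite[Theorems 4.2 and 5.2]{JL}. Their analysis culminates in \cite[Theorem 6.1]{JL}: if moreover
\begin{equation}\label{eq:JL2}
\sigma\eta\leq6+2\mu/\eta,
\end{equation}
then along every global $C^1$ solution, $X$ and $V$ converge weakly to one weak Pareto point, and strongly when $\mu>0$. Our purpose is a simpler proof of this theorem. The other two are recovered on the way.

\subsection{Related works}
\subsubsection{The single objective case}
Hessian-driven damping goes back to the system $x''+\alpha x'+\beta\nabla^2F(x)x'+\nabla F(x)=0$ of Alvarez et al.~\cite{AABR}, which dissipates the energy
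\begin{equation}\label{eq:din}
F(x)+\frac{\nm{x'+\beta\nabla F(x)}^2}{2(1+\alpha\beta)};
\end{equation}
see also \cite{CBFP}. Accelerated versions are due to Attouch et al.~\cite{APR} and to Chen and Luo \cite{CL}, whose flow is \eqref{eq:hamg} for $m=1$, up to a change of time. For the continuous model of Nesterov's method \cite{SBC}, Jang and Ryu \cite{JR} proved convergence of the trajectory by subtracting the Lyapunov functions centered at two cluster points. Bo\c t et al.~\cite{BFN} used this idea for the discrete method in Hilbert spaces.

\subsubsection{The multiobjective case}
Attouch and Goudou \cite{AG} studied the multiobjective steepest descent flow in Hilbert spaces. Accelerated flows were analyzed by Sonntag and Peitz \cite{SP} and Luo et al.~\cite{LTY}, with $\min_j[f_j(x)-f_j(z)]$ in place of the objective gap.

Apart from \cite{JL}, the closest work is that of Yin \cite[Section 3.2]{Yin}, who adapted the argument of Jang and Ryu to the system of \cite{SP} in $\R^n$. Since the Lyapunov function may be negative, Yin bounds it from below by using a nonincreasing energy and by testing it at the current point of the trajectory. We borrow this scheme. Huang \cite[Section 6]{Huang} gives a related argument for a discrete method in $\R^n$, based on the level set of the limiting objective values.

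\subsection{Motivation}
The proof in \cite{JL}, which is the only one known to us, has three features that we wish to avoid.
\begin{itemize}
\item[\textbf{(i)}] \textbf{Two energy estimates.} Boundedness of $X$ is derived from a representation of $V-X$ by a memory integral, an integration by parts that is singular at $\sigma\eta=1$, and a case distinction \cite[Lemmas 3.1 and A.1]{JL}. Convergence then uses a second energy, $f_j(X)+\frac\eta2\nm{V-X}^2$, whose decay rests on \eqref{eq:JL2} \cite[Lemma 6.1]{JL}.
\item[\textbf{(ii)}] \textbf{A separate distance estimate.} After the Lyapunov analysis, one still has to prove that $V-X$ is square integrable, that the objective values converge, and that $\nm{V-z}^2$ obeys another differential inequality \cite[Lemmas 6.2 and A.2, Theorem 6.1]{JL}.
\item[\textbf{(iii)}] \textbf{Imported lemmas.} The rates, which enter the convergence proof, rely on quoted results about Pareto points in level sets, a sup--inf formula for the merit function, and the derivative of a minimum \cite[Lemmas 2.1, 2.2 and 5.1]{JL}.
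\end{itemize}

\subsection{Main contribution}
We show that the following time-dependent analogue of \eqref{eq:din} is nonincreasing along \eqref{eq:hamg}:
\begin{equation}\label{eq:W}
\mathcal W_j:=f_j(X)+\frac{\nm{V-X}^2}{2\rho},\qquad\rho:=\sigma+\frac1\eta,\qquad1\leq j\leq m.
\end{equation}
With this weight the cross terms form a perfect square, whatever the size of $\sigma\eta$. This one computation replaces everything in (i).

It also makes Yin's scheme available, which replaces (ii). That scheme uses the fact that all cluster points have the same objective values, whereas weak lower semicontinuity gives only an inequality. We therefore allow any vector $b\succeq F(z)$ in place of $F(z)$ in the Lyapunov function, and use the same $b$ for all weak cluster points. The lemmas in (iii) are not needed.

Instead of \eqref{eq:JL1}, we assume only $\sigma\eta\geq1$ and $\sigma'+\sigma+2\mu\sigma^2\geq0$. For $\mu>0$ we obtain in addition an exponential rate of convergence of the trajectory. Condition \eqref{eq:JL2} turns out to be superfluous for every $\mu\geq0$.

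\subsection{Organization}
Section~\ref{sec:pre} fixes the notation. The energy is treated in Section~\ref{sec:flow}, existence in Section~\ref{sec:exist}, the rates in Section~\ref{sec:rate}, and convergence in Section~\ref{sec:conv}. Section~\ref{sec:end} concludes, and Appendix~\ref{app} deals with unbounded $\sigma\eta$. A reader interested only in \cite[Theorem 6.1]{JL} may skip Lemma~\ref{lem:proj}, Section~\ref{sec:exist}, Corollary~\ref{cor:kkt} and the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Objective functions}
For $a,b\in\R^m$, the relations $a\preceq b$ and $a\prec b$ mean $a_j\leq b_j$ for all $j$ and $a_j<b_j$ for all $j$, respectively. Put
\[
\mathcal L_F(b):=\{x\in\mathcal H:F(x)\preceq b\},\qquad
\phi_b(x):=\min_{1\leq j\leq m}[f_j(x)-b_j].
\]
The next two assumptions are those of \cite{JL} and hold throughout.
\begin{assum}\label{as:f}
Each $f_j$ is $C^1$, its gradient is Lipschitz continuous on bounded sets, and
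\[
f_j(z)\geq f_j(x)+\dual{\nabla f_j(x),z-x}+\frac\mu2\nm{z-x}^2\qquad\forall\,x,z\in\mathcal H.
\]
\end{assum}
\begin{assum}\label{as:L}
For each $b\in\R^m$, the set $\mathcal L_F(b)$ is bounded.
\end{assum}
Being convex and continuous, the $f_j$ are weakly lower semicontinuous, and so is the finite minimum $\phi_b$. A convex combination of the inequalities in Assumption~\ref{as:f} gives
\begin{equation}\label{eq:cvx}
\dual{p,x-z}\geq\phi_b(x)+\frac\mu2\nm{x-z}^2\qquad\forall\,p\in C(x),\ z\in\mathcal L_F(b).
\end{equation}

\subsection{Weak Pareto optimality and merit function}
We call $x$ a weak Pareto point if no $y$ satisfies $F(y)\prec F(x)$, that is, if $\phi_{F(y)}(x)\leq0$ for all $y\in\mathcal H$. The associated merit function is $u_0(x):=\sup_{z\in\mathcal H}\phi_{F(z)}(x)$; see \cite{TFY}. We have
\begin{equation}\label{eq:u0}
0\leq u_0(x)=\sup_{z\in\mathcal L_F(a)}\phi_{F(z)}(x)<\infty\qquad\forall\,x\in\mathcal L_F(a).
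\end{equation}
Indeed, $\phi_{F(z)}(x)$ vanishes at $z=x$ and is negative for $z\notin\mathcal L_F(a)$. It is also at most $\dual{\nabla f_1(x),x-z}$, which is bounded on $\mathcal L_F(a)$.

\subsection{Projection operator}
The projection $p=\proj_{C(x)}(u)$ is characterized by
\begin{equation}\label{eq:proj}
p\in C(x),\qquad\dual{\nabla f_j(x)-p,u-p}\leq0\quad(1\leq j\leq m).
\end{equation}
The KKT residual is $r(x):=\|\proj_{C(x)}(0)\|$. Let $L_R>0$ be a common Lipschitz constant of the gradients on the ball $\{\nm x\leq R\}$, let $M_R$ be the supremum of their norms there, and set $N_R:=\max\{L_{R+1},M_R\}$. The following known facts serve only for existence and for the KKT estimates. The argument for (ii) is the one in \cite[Section 2.4]{JL}.
\begin{lem}\label{lem:proj}
(i) The map $(x,u)\mapsto\proj_{C(x)}(u)$ is continuous. (ii) If $\nm x\leq R$, then $r(x)^2\leq2N_Ru_0(x)$.
\end{lem}
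\begin{proof}
(i) Let $(x_k,u_k)\to(x,u)$, and write each projection as a convex combination of the $\nabla f_j(x_k)$. Every subsequence has a further subsequence along which the weights converge. The corresponding limit satisfies \eqref{eq:proj}, so it equals $\proj_{C(x)}(u)$.

(ii) For $p=\proj_{C(x)}(0)$ we have $\nm p\leq N_R$ and, by \eqref{eq:proj}, $\dual{\nabla f_j(x),p}\geq\nm p^2$. The Lipschitz bound on the ball of radius $R+1$ therefore gives $f_j(x-p/N_R)\leq f_j(x)-\nm p^2/(2N_R)$ for all $j$.
\end{proof}

\section{The HAMG Flow and Its Energy}\label{sec:flow}
\subsection{Continuous flow}
From now on we impose the following condition, which is implied by \eqref{eq:JL1}.
\begin{assum}\label{as:s}
The function $\sigma\in C^1[0,\infty)$ is positive, $\sigma\eta\geq1$, and $\sigma'+\sigma+2\mu\sigma^2\geq0$.
\end{assum}
Equation \eqref{eq:eta} is linear in $1/\eta$, namely $(1/\eta)'=\sigma-\mu\sigma/\eta$, so $\eta$ exists and is positive on $[0,\infty)$. Set
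\[
\xi:=\sigma\eta,\qquad\Sigma(t):=e^{\int_0^t\xi(\tau)\dd\tau}\geq e^t,\qquad D:=V-X.
\]
By \eqref{eq:eta},
\begin{equation}\label{eq:Sigma}
(\eta\Sigma)'=\mu\xi\Sigma=\mu\Sigma',\qquad\text{hence}\qquad\eta\Sigma=\eta_0+\mu(\Sigma-1).
\end{equation}
A solution of \eqref{eq:hamg}, by which we always mean a $C^1$ solution, satisfies
\begin{equation}\label{eq:sys}
X'=\xi(D-\sigma P),\qquad V'=-\sigma(\mu D+P),\qquad D'=-(\xi+\mu\sigma)D+(\xi-1)\sigma P.
\end{equation}
In particular, $P$ is continuous in $t$. As $X'$ is a positive multiple of $D/\sigma-P$, \eqref{eq:proj} gives
\begin{equation}\label{eq:df}
\frac{\dd}{\dd t}f_j(X)\leq\dual{P,X'},\qquad1\leq j\leq m.
\end{equation}

\subsection{Energy estimate}
We keep the constants of \cite{JL}:
\[
a_0:=F(X_0)+\frac{\eta_0}{4}\nm{V_0-X_0}^2(1,\ldots,1)^\top,\qquad
R_0:=1+\sup_{x\in\mathcal L_F(a_0)}\nm x,
\]
and $C_0:=u_0(X_0)+\eta_0\nm{V_0}^2+\eta_0R_0^2$. They are finite by Assumption~\ref{as:L} and \eqref{eq:u0}.

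\begin{lem}[{\bf Energy estimate}]\label{lem:W}
Along any solution of \eqref{eq:hamg} on an interval $[0,T)$, the energies $\mathcal W_j$ in \eqref{eq:W} are nonincreasing. Moreover $\mathcal W_j\leq(a_0)_j$, so that $X$ stays in $\mathcal L_F(a_0)$.
\end{lem}
\begin{proof}
Let $G:=D/\rho$. Since $\xi\rho=\sigma(\xi+1)$, \eqref{eq:sys} gives
\begin{align*}
\dual{P,X'}&=\sigma(\xi+1)\dual{P,G}-\sigma\xi\nm P^2,\\
\dual{G,D'}&=\sigma(\xi-1)\dual{P,G}-\sigma\xi\nm G^2-\sigma(1+\mu\rho)\nm G^2.
\end{align*}
Adding these and using \eqref{eq:df}, we get
\[
\mathcal W_j'\leq\dual{P,X'}+\dual{G,D'}-\frac{\rho'}2\nm G^2
=-\sigma\xi\nm{P-G}^2-\frac{\rho'+2\sigma(1+\mu\rho)}{2}\nm G^2.
\]
Here $\rho'+2\sigma(1+\mu\rho)=\sigma'+3\sigma+2\mu\sigma^2+\mu\sigma/\eta\geq0$ by Assumption~\ref{as:s}, so $\mathcal W_j'\leq0$. Finally, $\sigma\eta\geq1$ means $\rho\geq2/\eta$, whence $\mathcal W_j(0)\leq(a_0)_j$.
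\end{proof}

\section{Existence of Solutions}\label{sec:exist}
We use the Peano and continuation theorems \cite[Chapter II]{Hartman}: for a continuous vector field on $[0,\infty)\times\R^n$, the initial value problem has a $C^1$ solution on a maximal interval $[0,T)$, and this solution is unbounded if $T<\infty$.
\begin{thm}[{\bf Global existence}]\label{thm:exist}
If $\dim\mathcal H<\infty$, then \eqref{eq:hamg} has a global solution for every $(X_0,V_0)$, and $X(t)\in\mathcal L_F(a_0)$ for all $t\geq0$.
\end{thm}
\begin{proof}
The vector field is continuous by Lemma~\ref{lem:proj}(i). Take a solution on a maximal interval $[0,T)$. By Lemma~\ref{lem:W}, $X$ stays in the compact set $\mathcal L_F(a_0)$ and $\nm D^2\leq2\rho\,[\mathcal W_1(0)-f_1(X)]$. If $T$ were finite, $(X,V)$ would thus be bounded, which is impossible.
\end{proof}

\section{Fast Rate of Convergence}\label{sec:rate}
In the rest of the paper, $\mathcal H$ has arbitrary dimension and $(X,V)$ is any global solution of \eqref{eq:hamg}.

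\subsection{Lyapunov analysis}
For $b\in\R^m$ and $z\in\mathcal H$, define
\[
\mathcal E(t;z,b):=\Sigma(t)\Big(\phi_b(X(t))+\frac{\eta(t)}2\nm{V(t)-z}^2\Big)+I(t),\qquad
I(t):=\int_0^t\sigma^2\eta\Sigma\nm P^2\dd\tau.
\]
For $b=F(z)$, this is the integrated form of the Lyapunov function of \cite{CL,JL}. The computation in \cite[Theorem 5.1]{JL} extends to any $b\succeq F(z)$, as follows.

\begin{lem}[{\bf Lyapunov estimate}]\label{lem:E}
If $F(z)\preceq b\preceq a_0$, then $\mathcal E(\cdot;z,b)$ is nonincreasing and at most $C_0$.
\end{lem}
\begin{proof}
By \eqref{eq:df}, the $C^1$ functions $f_j(X(t))-b_j-\int_0^t\dual{P,X'}\dd\tau$ are nonincreasing. Their minimum is therefore locally Lipschitz and nonincreasing. Hence $\mathcal E$ is locally Lipschitz, and $\frac{\dd}{\dd t}\phi_b(X)\leq\dual{P,X'}$ almost everywhere. With \eqref{eq:Sigma} and \eqref{eq:sys}, this gives, almost everywhere,
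\begin{align*}
\frac{\mathcal E'}{\xi\Sigma}
&\leq\phi_b(X)+\dual{P,D-\sigma P}+\frac\mu2\nm{V-z}^2-\dual{\mu D+P,V-z}+\sigma\nm P^2\\
&=\phi_b(X)-\dual{P,X-z}+\frac\mu2\nm{X-z}^2-\frac\mu2\nm D^2,
\end{align*}
which is nonpositive by \eqref{eq:cvx}. At $t=0$ we have $\phi_b(X_0)\leq\phi_{F(z)}(X_0)\leq u_0(X_0)$ and $\nm z\leq R_0$, so $\mathcal E(0;z,b)\leq C_0$.
\end{proof}

\subsection{Rates for the merit function and the KKT residual}
\begin{thm}[{\bf Convergence rate}]\label{thm:rate}
For all $t\geq0$,
\begin{equation}\label{eq:rate}
\Sigma(t)u_0(X(t))+I(t)\leq C_0,\qquad\eta(t)\Sigma(t)\nm{D(t)}^2\leq2C_0.
\end{equation}
\end{thm}
\begin{proof}
We have $X(t)\in\mathcal L_F(a_0)$ by Lemma~\ref{lem:W}, and $\mathcal E(t;z,F(z))\leq C_0$ for all $z\in\mathcal L_F(a_0)$ by Lemma~\ref{lem:E}. For the first bound, drop the squared distance and take the supremum over $z$, using \eqref{eq:u0}. For the second, take $z=X(t)$.
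\end{proof}

The remaining assertions of \cite[Theorem 5.2]{JL} follow as they do there.
\begin{coro}\label{cor:kkt}
For all $t>0$,
\[
r(X(t))^2\leq\frac{2C_0N_{R_0}}{\Sigma(t)},\qquad
\int_0^t\sigma^2\eta\Sigma\,r(X)^2\dd\tau\leq C_0,\qquad
\inf_{0<\tau<t}r(X(\tau))^2\leq\frac{C_0+r(X_0)^2}{1+\int_0^t\sigma^2\eta\Sigma\dd\tau}.
\]
\end{coro}
\begin{proof}
Combine \eqref{eq:rate} with Lemma~\ref{lem:proj}(ii) for the first bound, and with $r(X)\leq\nm P$ for the second. The infimum is at most $r(X_0)^2$ by continuity, and its product with $\int_0^t\sigma^2\eta\Sigma\dd\tau$ is at most $C_0$. Adding these two inequalities gives the third bound.
\end{proof}

\begin{rem}
The proofs so far use $\sigma\eta\geq1$ only to bound $\mathcal W_j(0)$. Since always $\rho>1/\eta$, they remain valid without this condition if $\eta_0/4$ is replaced by $\eta_0/2$ in $a_0$. Existence and the rates then hold for every positive nondecreasing $\sigma\in C^1$, including the three choices left as formal in \cite[Table 3]{JL}.
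\end{rem}

\section{Convergence of the Trajectory}\label{sec:conv}
For $\mu=0$, condition \eqref{eq:JL2} reads $\xi\leq6$. The following theorem therefore contains \cite[Theorem 6.1]{JL}.

\begin{thm}[{\bf Weak and strong convergence}]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:s} hold, and if $\mu=0$, let $\xi=\sigma\eta$ be bounded. Then for every global solution of \eqref{eq:hamg} there is a weak Pareto point $x_\infty$ such that $X(t)\rightharpoonup x_\infty$ and $V(t)\rightharpoonup x_\infty$ as $t\to\infty$. If $\mu>0$, both limits are strong, and
\begin{equation}\label{eq:strong}
\max\big\{\nm{X(t)-x_\infty}^2,\nm{V(t)-x_\infty}^2\big\}\leq\frac{10C_0}{\eta_0+\mu(\Sigma(t)-1)}.
\end{equation}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:W}, $X$ is bounded and each $\mathcal W_j$ decreases to a limit $\ell_j\geq-\infty$. Let $z$ be any weak cluster point of $X$, say $X(t_k)\rightharpoonup z$ with $t_k\to\infty$; at least one exists. Weak lower semicontinuity and $f_j(X)\leq\mathcal W_j$ give $F(z)\preceq\ell\preceq a_0$. In particular $\ell\in\R^m$. Likewise, by \eqref{eq:rate},
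\[
\phi_{F(y)}(z)\leq\liminf_{k\to\infty}u_0(X(t_k))=0\qquad\forall\,y\in\mathcal H,
\]
so $z$ is a weak Pareto point. From $\mathcal W_j\geq\ell_j$, $\rho\geq2/\eta$ and \eqref{eq:rate} we get $\Sigma\phi_\ell(X)\geq-\frac14\eta\Sigma\nm D^2\geq-C_0/2$. By Lemma~\ref{lem:E}, the function $\mathcal E(\cdot;z,\ell)$ is thus nonincreasing and satisfies
\begin{equation}\label{eq:key}
\frac{\eta\Sigma}2\nm{V-z}^2-\frac{C_0}2\leq\mathcal E(\cdot;z,\ell)\leq C_0.
\end{equation}

\emph{Case $\mu>0$.} By \eqref{eq:key}, $\eta\Sigma\nm{V-z}^2\leq3C_0$. Since $X=V-D$, \eqref{eq:rate} then gives $\eta\Sigma\nm{X-z}^2\leq10C_0$. In view of \eqref{eq:Sigma}, this is \eqref{eq:strong} with $x_\infty=z$.

\emph{Case $\mu=0$.} Now $\eta\Sigma=\eta_0$ and $V'=-\sigma P$, so the bound $I\leq C_0$ says that
\begin{equation}\label{eq:L2}
\int_0^\infty\nm{V'}^2\dd t\leq C_0/\eta_0.
\end{equation}
By \eqref{eq:sys}, $(\Sigma D)'=-(\xi-1)\Sigma V'$. As $\Sigma(\tau)/\Sigma(t)\leq e^{\tau-t}$ for $\tau\leq t$, integration yields
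\begin{equation}\label{eq:D0}
\nm{D(t)}\leq e^{-t}\nm{D(0)}+(\sup\xi)\int_0^te^{\tau-t}\nm{V'(\tau)}\dd\tau\longrightarrow0.
\end{equation}
Indeed, the square of the last integral is at most $\int_0^te^{\tau-t}\nm{V'(\tau)}^2\dd\tau$, which tends to zero by \eqref{eq:L2} and dominated convergence.

Let $z_1,z_2$ be weak cluster points of $X$. By \eqref{eq:D0}, they are also weak cluster points of $V$. Both functions $\mathcal E(\cdot;z_i,\ell)$ are monotone and, by \eqref{eq:key}, bounded. Hence their difference
\[
\mathcal E(t;z_1,\ell)-\mathcal E(t;z_2,\ell)=\eta_0\dual{V(t),z_2-z_1}+\frac{\eta_0}2\big(\nm{z_1}^2-\nm{z_2}^2\big)
\]
has a limit as $t\to\infty$. This forces $\dual{z_1,z_2-z_1}=\dual{z_2,z_2-z_1}$, that is, $z_1=z_2$. The bounded curve $X$ has a single weak cluster point $x_\infty$, so it converges weakly to $x_\infty$. By \eqref{eq:D0}, so does $V$.
\end{proof}

Boundedness of $\xi$ was used only in \eqref{eq:D0}. Lemma~\ref{lem:D} shows that $D\to0$ without it, which gives the following.
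\begin{coro}\label{cor:free}
The conclusions of Theorem~\ref{thm:main} hold under Assumptions~\ref{as:f}--\ref{as:s} alone.
\end{coro}

\section{Conclusion}\label{sec:end}
The existence, rate and convergence theorems of Jiang and Luo follow from two monotone quantities, the energy \eqref{eq:W} and the Lyapunov function $\mathcal E$. The energy confines the trajectory to a level set and bounds $\mathcal E$ from below at the weak cluster points. The Lyapunov function then gives the rates and the uniqueness of the cluster point. We have not examined whether the identity behind Lemma~\ref{lem:W} survives discretization.

\appendix
\section{A Technical Lemma for Unbounded Scaling}\label{app}
This appendix is needed only for Corollary~\ref{cor:free}, which goes beyond \cite{JL}.
\begin{lem}\label{lem:D}
Under Assumptions~\ref{as:f}--\ref{as:s} with $\mu=0$, every global solution satisfies $D(t)\to0$ as $t\to\infty$.
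\end{lem}
\begin{proof}
Recall that \eqref{eq:L2} was obtained without any upper bound on $\xi$. We have $D'=-\xi D-(\xi-1)V'$ and, by Assumption~\ref{as:s}, $\xi'=\eta\sigma'-\xi^2\geq-\xi(1+\xi)$. Since $\xi\geq1$,
\[
\frac{\dd}{\dd t}\frac{\nm D^2}{1+\xi}\leq-\frac{\xi}{1+\xi}\nm D^2+2\nm D\nm{V'}\leq-\frac14\nm D^2+4\nm{V'}^2.
\]
Hence $D$ is square integrable, and we can choose $t_k\in(k,k+1)$ with $D(t_k)\to0$. By \eqref{eq:L2},
\[
\varepsilon_k:=\nm{D(t_k)}+\nm{D(t_{k+1})}+\int_k^{k+2}\nm{V'}\dd t\longrightarrow0.
\]

Fix $k$, put $z:=X(t_{k+1})$, and work on $[t_k,t_{k+1}]$. The triangle inequality gives $\nm{V-z}\leq\varepsilon_k$ on this interval, and also $\nm{X(t_k)-z}\leq\varepsilon_k$. By Lemma~\ref{lem:W} and $\rho\geq\sigma$,
\[
f_j(z)\leq\mathcal W_j(t_{k+1})\leq\mathcal W_j\leq f_j(X)+\frac{\nm D^2}{2\sigma},\qquad1\leq j\leq m.
\]
Thus \eqref{eq:cvx} with $b=F(z)$ yields $-2\sigma\dual{P,X-z}\leq\nm D^2$, and consequently
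\[
\frac{\dd}{\dd t}\nm{X-z}^2=2\xi\dual{D-\sigma P,X-z}
\leq\xi\big(\nm{V-z}^2-\nm{X-z}^2\big)\leq\xi\big(\varepsilon_k^2-\nm{X-z}^2\big).
\]
So $\Sigma\,(\nm{X-z}^2-\varepsilon_k^2)$ is nonincreasing, and it is nonpositive at $t_k$. It follows that $\nm{X-z}\leq\varepsilon_k$, and therefore $\nm D\leq2\varepsilon_k$, on $[t_k,t_{k+1}]$.
\end{proof}

\end{document}
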